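# A square law for the gap closed by the Lift-and-Project, DRL\*, RLT and Lasserre hierarchies on random knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine asymptotically how much of the integrality gap is closed by the main Reformulation–Linearization hierarchies on random 0–1 knapsack problems with $n$ variables and a fixed number of constraints. The instances come from the uniform model or from the continuous version of the Chu–Beasley generator. At rank $d$, the Lift-and-Project (L&P), DRL\*, Sherali–Adams (RLT) and Lovász–Schrijver relaxations all close a fraction $(\ln d/\ln n)^2+o(1)$ of the gap, in probability and uniformly in $d$. A single block of the L&P relaxation already achieves this fraction. The Lasserre relaxation closes a fraction $\min\{1,(2\ln d/\ln n)^2\}+o(1)$. Closing any fixed positive fraction of the gap therefore requires a rank that is a power of $n$, although branch-and-bound is known to be polynomial on the uniform model. When an objective cutoff at a fixed fraction of the gap is included among the constraints, the hierarchies separate: with high probability, DRL\* proves infeasibility at rank $O(\ln n)$, whereas L&P needs rank $\Theta(\ln^2 n)$.

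## 1. Introduction

Let $P\subseteq\mathbb R^n$ be the continuous relaxation of a 0–1 knapsack problem with $m$ constraints. It is described by

$$\sum_{j=1}^n a_jx_j\le b,\tag{1}$$

$$0\le x_j\le1\quad\text{for all } j\in\{1,\dots,n\},\tag{2}$$

where $a_j,b\in\mathbb R^m_+$. Let $P_I$ be the convex hull of its 0–1 points, and let $c\cdot x$ be the objective to be maximized. For a relaxation $R$ with $P_I\subseteq R\subseteq P$, put

$$\Delta(R)=\max_P c\cdot x-\max_R c\cdot x,\qquad \Gamma(R)=\Delta(R)/\Delta(P_I).$$

Thus $\Delta(P_I)$ is the integrality gap. The *gap reduction* $\Gamma(R)$ is the usual experimental measure of the strength of $R$.

We fix $m\ge1$, $\tau\in(0,1)$ and $\kappa\ge0$, and let $n$ tend to infinity. The numbers $a_{ij}$ and $\zeta_j$ are independent and uniform on $[0,1]$, and

$$c_j=\frac\kappa m\sum_{i=1}^m a_{ij}+\zeta_j,\qquad b=\tau\sum_{j=1}^n a_j\quad\text{or}\quad b=\frac{\tau n}{2}\mathbf 1.\tag{3}$$

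With $\kappa=2$ and the first choice of $b$, this is, up to scaling, the generator of Chu and Beasley [5] with continuous coefficients. With $\kappa=0$ and the second choice, it is the uniform model studied in [8,9,22].

Several hierarchies lead from $P$ to $P_I$, among them those of Balas, Ceria and Cornuéjols [1], Sherali and Adams [26], Lovász and Schrijver [21] and Lasserre [19]. Minoux and Ouzia [23] introduced the DRL\* hierarchy, which lies between L&P and RLT and keeps the block structure of L&P. They measured the rank 2 gap reductions of these three hierarchies on Chu–Beasley instances with at most 50 variables. Their experiments raise two questions. How much of the gap does a given rank close on a typical instance? And how much is lost by keeping a decomposable structure?

The known results on hierarchies for knapsack problems concern specially built instances. Karlin, Mathieu and Nguyen [14] showed that a worst-case ratio close to 2 survives linearly many RLT ranks, while the Lasserre hierarchy reduces it quickly. For the constraint $\sum_jx_j\ge1/2$, the Lovász–Schrijver and RLT ranks are $n$ [6,20], and the Lasserre rank is $\Theta(\sqrt n)$ [15,17]. Other right-hand sides are studied in [18]. Cornuéjols and Dubey [7] constructed instances on which branch-and-bound outperforms these linear hierarchies.

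For random instances, the literature deals with the gap itself. Its order $\ln^2n/n$ goes back to Lueker [22], Goldberg and Marchetti-Spaccamela [11] and Dyer and Frieze [9]; see [3,4] for extensions. Dey, Dubey and Molinaro [8] deduced that, in the uniform model with fixed $m$, branch-and-bound builds a tree of polynomial size with probability close to one. We know of no earlier determination of the strength of a hierarchy on these instances.

In this paper both questions are answered to leading order. For the model (3) we prove that, in probability and uniformly in $d$,

$$\Gamma=\Big(\frac{\ln d}{\ln n}\Big)^2+o(1)\quad\text{for L\&P, DRL*, RLT and Lovász–Schrijver at rank } d,$$

$$\Gamma=\min\Big\{1,\Big(\frac{2\ln d}{\ln n}\Big)^2\Big\}+o(1)\quad\text{for Lasserre at rank } d.$$

The first formula also holds for the single disjunction on the $d$ variables of smallest absolute reduced cost. So, to leading order, nothing is lost by decomposing.

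The mechanism is as follows. A 0–1 point that meets all constraints with equality to within $1/D$ can be found at an objective loss proportional to $\ln^2D/n$, and no cheaper. The integer program needs $D\approx n$. We show that the linear hierarchies behave as if $D\approx d$ were enough, and the Lasserre hierarchy as if $D\approx d^2$ were enough. The main difficulty is to build feasible points of the relaxations that leave almost no slack, since any slack of order larger than $\ln^2n/n$ costs more than the whole gap.

Section 2 defines the relaxations and describes a random instance near its LP optimum. Section 3 computes the price of a given precision. Section 4 shows that the relaxations are at least as strong as announced, and Section 5 that they are no stronger. The main theorem is assembled in Section 6. In Section 7 we add an objective cutoff and obtain a separation between DRL\* and L&P. Section 8 lists some open questions.

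## 2. Hierarchies and random instances: definitions and basic properties

Throughout, $|\cdot|$ applied to a vector is the maximum norm, and "w.h.p." means with probability tending to one. Unless stated otherwise, the letters $c$ and $C$ without an argument denote positive constants depending only on $m,\tau,\kappa$; the objective appears only as $c\cdot x$ or $c_j$.

### 2.1. The relaxations

We identify functions on $\{0,1\}^n$ with multilinear polynomials. A *literal* is $x_j$ or $1-x_j$, and a *factor* is a product of literals, possibly empty. Let $\mathcal G$ consist of the $2n$ literals and the $m$ components of the slack $s(x)=b-\sum_ja_jx_j$. A *linearization* is a linear functional $\Lambda$ on polynomials with $\Lambda(1)=1$. It projects to the point $(\Lambda(x_j))_j$.

The relaxation $P^d_{RLT}$ is the projection of the linearizations with $\Lambda(Fg)\ge0$ for all $g\in\mathcal G$ and all factors $F$ of degree at most $d$. For a set $J$ of variables, the corresponding *block* is

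$$P_J=\operatorname{conv}\{x\in P:\ x_j\in\{0,1\}\text{ for } j\in J\},$$

and $P^d_{L\&P}$ is the intersection of the blocks with $|J|=d$. About the DRL\* relaxation of [23] we only need

$$P^d_{RLT}\subseteq P^d_{DRL^*}\subseteq P^d_{L\&P},\qquad P^d_{DRL^*}\subseteq P^{d-1}_{RLT}.\tag{4}$$

The last inclusion follows by adding the DRL\* rows of the factors $Fx_k$ and $F(1-x_k)$ and applying [23, Proposition 7].

Let $P^{d,r}$ be the projection of the linearizations satisfying

$$\Lambda(g_1\cdots g_k\,q^2)\ge0\quad\text{for all } 0\le k\le d+1,\ g_1,\dots,g_k\in\mathcal G,\ \deg q\le r.\tag{5}$$

The Lasserre relaxation is $P^d_{Las}=P^{0,d}$. Other conventions shift the rank by at most one, which does not affect our results.

Clearly $P^{d,1}\subseteq P^d_{RLT}$. Moreover, $P^{d,1}$ lies in the $d$th iterate $N_+^d(P)$ of the semidefinite Lovász–Schrijver operator. This follows by induction on $d$: the moment matrix of degree two is positive semidefinite, and conditioning $\Lambda$ on a literal of positive value gives a linearization satisfying (5) for $(d-1,1)$. Finally, $N^d_+(P)\subseteq N^d(P)\subseteq N_0^d(P)\subseteq P_J$ whenever $|J|=d$ [1,21].

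### 2.2. The LP optimum

Let $U$ be a sum of $m$ independent uniform variables on $[0,1]$. Define $\theta>0$, $\rho$ and $\bar\lambda$ by

$$\mathbb E\big[U(1-\theta U)_+\big]=\frac{\tau m}2,\qquad \rho=2\Pr(\theta U<1),\qquad \bar\lambda=\Big(\frac\kappa m+\theta\Big)\mathbf 1.$$

Let $x^*$ and $\lambda$ be optimal primal and dual LP solutions, and let $\bar c_j=c_j-\lambda\cdot a_j$ be the reduced costs.

**Lemma 1.** *The sequence $\sqrt n\,|\lambda-\bar\lambda|$ is bounded in probability. W.h.p., $s(x^*)=0$, the point $x^*$ has exactly $m$ fractional coordinates, and these are the only coordinates with $\bar c_j=0$.*

**Proof.** The vector $\lambda$ minimizes the convex function $g_n(\lambda)=\lambda\cdot b+\sum_j(c_j-\lambda\cdot a_j)_+$ over $\mathbb R^m_+$. By symmetry and the choice of $\theta$, the function $\mathbb Eg_n/n$ has zero gradient at $\bar\lambda$. Its Hessian there is $H=\mathbb E[aa^{\mathsf T}\mathbf 1_{\theta U<1}]$, where $U=\sum_i a_i$, and $H$ is positive definite.

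Put $W_n=n^{-1/2}\big(b-\sum_ja_j\mathbf 1_{c_j>\bar\lambda\cdot a_j}\big)$, which has mean zero and bounded variance. For fixed $h$, the quantity

$$g_n(\bar\lambda+h/\sqrt n)-g_n(\bar\lambda)-h\cdot W_n$$

is a sum of $n$ independent terms. Each term is $O(n^{-1/2})$ and is nonzero with probability $O(n^{-1/2})$. So the variance tends to zero, while the mean tends to $h^{\mathsf T}Hh/2$. The quantity is convex in $h$, so the convergence in probability is uniform on compact sets [24]. For large $L$, it follows that with probability close to one $g_n$ exceeds $g_n(\bar\lambda)$ on the whole boundary of the box $|\lambda-\bar\lambda|\le L/\sqrt n$. All minimizers then lie in this box.

In particular $\lambda>0$ w.h.p., so $s(x^*)=0$. Almost surely, any $m+1$ of the vectors $(a_j,c_j)$ are linearly independent, so at most $m$ reduced costs vanish. Almost surely, $b$ is not a sum of columns plus a linear combination of fewer than $m$ other columns. So at least $m$ coordinates are fractional, and these have zero reduced cost. ∎

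Let $B$ be the set of fractional coordinates, let $A_B$ be the matrix of their columns, and put $y=A_Bx^*_B\in[0,m]^m$. The other variables are called *items*. We renumber them $1,2,\dots$ by increasing $|\bar c_j|$, and set

$$u_j=\rho n|\bar c_j|,\qquad v_j=\operatorname{sign}(\bar c_j)\,a_j,\qquad z_j=|x_j-x_j^*|.$$

On $[0,1]^n$, each $z_j$ is a literal, and we say that item $j$ is *flipped* if $z_j=1$. We write $u_S=\sum_{j\in S}u_j$ and $v_S=\sum_{j\in S}v_j$. Then

$$s(x)=y-A_Bx_B+\sum_jv_jz_j,\tag{6}$$

$$G(x):=\rho n\,(c\cdot x^*-c\cdot x)=f(x)+\rho n\,\lambda\cdot s(x),\qquad\text{where } f(x)=\sum_ju_jz_j.\tag{7}$$

Thus $\rho n\Delta(R)=\min_RG$.

### 2.3. A reference model

The items are not independent once the LP has been solved. We compare them with a *reference model*, defined as follows. Fix any $A_B\in[0,1]^{m\times m}$ and any $\lambda$ with $|\lambda-\bar\lambda|\le n^{-1/3}$. Draw $n-m$ independent items $(a_j,c_j)$ as in (3), and draw $y$ independently and uniformly from $[0,m]^m$. Define $\bar c_j,u_j,v_j$ as above, and define $s$ by (6).

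**Lemma 2.** *Consider a property of $\lambda$, $A_B$, $y$ and the items with $|\bar c_j|\le1/2$. If it holds w.h.p. in the reference model, uniformly in $\lambda$ and $A_B$, then it holds w.h.p. for the instance (3).*

**Proof.** Let $\eta_n\to0$ bound the failure probability in the reference model, and fix $L$. Take any set $B$ of $m$ variables and condition on their data. These determine the vector $\lambda$ that makes their reduced costs vanish. If $|\lambda-\bar\lambda|\le L/\sqrt n$, then $|c_j-\bar\lambda\cdot a_j|\le mL/\sqrt n$ for all $j\in B$. This has probability at most $(2mL/\sqrt n)^m$.

The other items are independent. If $B$ is the fractional set, then

$$y=b-\sum_{j\notin B,\ \bar c_j>0}a_j.$$

Let $I=\{j\notin B:\bar c_j>1/2\}$. With probability $1-e^{-cn}$ we have $|I|\ge cn$. Condition on $I$ and on all data outside $I$. The right-hand side above is then a constant minus $(1-\tau)\sum_Ia_j$ or minus $\sum_Ia_j$, according to the choice of $b$. The summands are independent and have bounded densities.

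A sum of $k$ independent vectors in $\mathbb R^m$ with densities at most $M$ has density at most $M(e/k)^{m/2}$ [2]. So the conditional density of $y$ is at most $Cn^{-m/2}$, and the property depends on the items of $I$ only through $y$.

Summing over at most $n^m$ sets $B$, the probability that $|\lambda-\bar\lambda|\le L/\sqrt n$ and the property fails is at most $CL^m\eta_n+o(1)$. Lemma 1 concludes the proof as $L\to\infty$. ∎

Put $n_0=\lfloor n/\ln n\rfloor$, $\sigma=\min\{1/2,\,1/(4m\theta)\}$ and $Q=[\sigma,2\sigma]^m$. Let $e_1,\dots,e_m$ be the unit vectors.

**Lemma 3.** *The following hold in the reference model.*

*(a) For any $j_0\to\infty$, w.h.p. $u_j=(1+o(1))j$ uniformly for $j_0\le j\le n_0$.*

*(b) Condition on the $u_j$, with $u_{n_0}\le2n_0$. Then $v_1,\dots,v_{n_0}$ are independent, and their means tend to zero uniformly. Each is uniform on a subset of $[-1,1]^m$ of volume at most 2 that contains $Q\cup(-Q)$.*

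*(c) Under the same conditioning, take any prescribed set of $k\ge C$ of these items. With probability at least $1-e^{-ck}$ it contains, for each of the $2m$ vectors $\pm\frac\sigma2e_i$, at least $ck$ pairs $S$ with $v_S$ within $\sigma/(8m)$ of that vector. All these pairs are disjoint.*

**Proof.** Write $\bar c=\zeta-\mu\cdot a$ with $\mu=\theta\mathbf 1+o(1)$. The density of $\bar c$ at $t$ is $\Pr(0<t+\mu\cdot a<1)$, so the density of $|\bar c|$ is $\rho+o(1)$ for $t=o(1)$. Part (a) is then the law of large numbers for order statistics.

Given $|\bar c|=t$, the vector $v$ is uniform on

$$\{a\in[0,1]^m:0<t+\mu\cdot a<1\}\ \cup\ \{-a:\ a\in[0,1]^m,\ 0<-t+\mu\cdot a<1\}.$$

For $t=o(1)$, this set contains $Q\cup(-Q)$ and is symmetric up to volume $o(1)$. This gives (b).

For (c), split the set into pairs in advance. By (b), each pair falls in each of the $2m$ disjoint neighbourhoods with probability bounded below. Now apply the Chernoff bound. ∎

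From now on, all probabilistic statements concern the first $n_0$ items. We prove them in the reference model, conditionally on values $u_j$ satisfying Lemma 3(a), and transfer them by Lemma 2.

## 3. The price of precision

The idea of repairing the slack with items of small reduced cost, and of using second moments to do so, comes from [9,22]. We need a version that is sharp at every scale. The first step is a crude estimate.

**Lemma 4.** *Let $\ell\ge C$, and let $W\subseteq[-2,2]^m$ have volume at least $e^{-\ell}$. With probability at least $1-e^{-\ell}$, a prescribed set of $k\ge\ell^{m+3}$ items among the first $n_0$ contains a subset $S$ with $v_S\in W$.*

**Proof.** With probability $1-e^{-ck}$, at least $ck$ of the vectors lie in $Q$ and at least $ck$ lie in $-Q$. Condition on which ones do, and pair them. We obtain independent vectors, each the difference of two independent uniform points of $Q$.

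Put $h=2\lceil2\ell\rceil$ and take $h$ of these differences. Let $X$ count the subsets of size $h/2$ whose sum lies in $W$, and put $M=\binom h{h/2}\operatorname{vol}W\ge1$. By the local limit theorem, each sum has density at least $ch^{-m/2}$ on $[-2,2]^m$. Each sum has density at most $\sigma^{-m}$. Two different sums have joint density at most $\sigma^{-2m}$, because each contains a term that the other lacks. Hence

$$\Pr(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{c\,h^{-m}M^2}{M+M^2}\ge c\,h^{-m}.$$

We can make $ck/h$ independent trials. They all fail with probability at most $\exp(-c\ell^2)$, which proves the lemma. ∎

Define

$$\Phi(D)=\frac{3m^2}{\pi^2}\ln^2D.$$

**Proposition 5.** *Fix $\eta\in(0,1)$, and let $D\to\infty$ with $D\le n$. W.h.p.:*

*(a) every 0–1 point with $f(x)\le(1-\eta)\Phi(D)$ has $|s(x)|\ge1/D$;*

*(b) some 0–1 point $x^0$ has $f(x^0)\le(1+\eta)\Phi(D)$ and $s(x^0)\in[0,1/D]^m$, has $x^0_B=0$, and flips only items among the first $O(\ln D)$.*

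**Proof.** Put $T=\Phi(D)$ and take $j_0=T^{1/4}$ in Lemma 3(a). The number of sets of positive integers with sum at most $t$ is $\exp((1+o(1))\pi\sqrt{t/3})$ [13]. For $t=\beta T$ with $\beta$ fixed, this equals $D^{m\sqrt\beta+o(1)}$.

(a) The first $j_0$ items and the variables of $B$ contribute a factor $2^{j_0+m}=D^{o(1)}$. So at most $D^{m\sqrt{1-\eta}+o(1)}$ points have $f(x)\le(1-\eta)T$. Since $y$ is uniform, each has $|s(x)|<1/D$ with probability at most $(2/D)^m$. The union bound gives (a).

(b) We use three consecutive ranges of items.

*Many well-separated sums.* A set of positive integers with sum at most $2T$ has at most $2\sqrt T/L$ elements larger than $L\sqrt T$. The number of $k$-element sets with sum at most $2T$ is at most $\binom{\lfloor2T\rfloor}k/k!\le(2e^2T/k^2)^k$. So the large elements can be chosen in at most $\exp(O(L^{-1}\ln L)\sqrt T)$ ways.

Consequently, for a large constant $L=L(\eta)$, at least $D^m$ subsets of $\{1,\dots,\lfloor L\sqrt T\rfloor\}$ have sum at most $(1+\eta/2)T$. Each has $u_S\le(1+\eta/2+o(1))T$. Keep $H=\lfloor D^m/T\rfloor$ of them.

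By Lemma 3(b), $\mathbb E|v_S|^2=o(T)$ uniformly over the kept sets. So there is $\omega\to0$ such that $\Pr(|v_S|>\omega\sqrt T)\to0$ uniformly. Call a kept set $S$ *good* if $|v_S|\le\omega\sqrt T$ and $|v_S-v_{S'}|>1/D$ for every other kept set $S'$. The difference $v_S-v_{S'}$ has bounded density, so the second condition fails with probability $O(HD^{-m})=o(1)$.

By Markov's inequality, w.h.p. at least $H/2$ sets are good. Some unit cube then contains $v_S$ for a family $\mathcal F$ of at least $H/(2(3\sqrt T)^m)$ good sets.

*Moving the cube to the origin.* Fix $S_0\in\mathcal F$ and put $p=y+v_{S_0}$, so that $|p|=o(\sqrt T)$. Apply Lemma 3(c) to the next $\lceil\sqrt T\rceil$ items. While $|p|>\sigma$, add to $p$ an unused pair that points against its largest coordinate. Each step lowers $\|p\|_1$ by at least $3\sigma/8$.

We obtain a set $S_1$ of $o(\sqrt T)$ items, with $u_{S_1}=o(T)$, such that all the points $p_S=y+v_S+v_{S_1}$, $S\in\mathcal F$, lie in $[-3/2,3/2]^m$.

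*Hitting the target.* The cubes $[0,1/D]^m-p_S$, $S\in\mathcal F$, are disjoint. Their union $W\subseteq[-2,2]^m$ has volume at least $T^{-m-2}$. Apply Lemma 4 with $\ell=(m+2)\ln T$ to the next $\lceil\ell^{m+3}\rceil$ items. W.h.p. it gives a set $S_2$ with $v_{S_2}\in W$, and $u_{S_2}=o(T)$. For the appropriate $S\in\mathcal F$, flipping $S\cup S_1\cup S_2$ gives $x^0$. ∎

## 4. What the relaxations achieve

### 4.1. A single Lift-and-Project block

Let $J_d$ be the set of the $d$ variables with smallest $|\bar c_j|$, with ties broken by index. For $d\ge m$, it consists of $B$ and the first $d-m$ items.

**Proposition 6.** *If $d\to\infty$ and $d\le n$, then w.h.p. $\rho n\,\Delta(P_{J_d})\ge(1-o(1))\Phi(d)$.*

**Proof.** Fix $\eta\in(0,1)$, and put $D=d^{1-\eta}$ and $T=(1-\eta)\Phi(D)$. Suppose that $x\in P$ is binary on $J_d$ and that $G(x)<T$. Let $\hat x$ agree with $x$ on $J_d$ and with $x^*$ elsewhere. Then $f(\hat x)<T$, so $|s(\hat x)|\ge1/D$ by Proposition 5(a).

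On the other hand, (7) gives $|s(x)|=O(T/n)$. Every item outside $J_d$ has $u_j\ge d'/2$, where $d'=\min\{d-m,n_0\}$. Hence

$$|s(x)-s(\hat x)|\le\sum_{j\notin J_d}z_j\le 2T/d'.$$

Both bounds are $o(1/D)$, a contradiction. So $G\ge T$ on $P_{J_d}$. Since $\eta$ is arbitrary, the claim follows. ∎

### 4.2. The Lasserre hierarchy

A polynomial of degree about $\sqrt N$ can detect whether any of $N$ items is flipped. We use Chebyshev polynomials for this purpose, as in [15,17]. We write $\mathrm{Ch}_k$ for the Chebyshev polynomial of degree $k$.

We need two classical facts. First, Markov's inequality [25] says that a polynomial of degree $k$ bounded by $M$ on an interval of length $L$ has derivative at most $2k^2M/L$ there.

Second, if $\varphi\ge0$ on $[0,N]$ and $K$ is a sum of at most $N$ literals, then $\varphi(K)$ is, on the cube, a sum of squares of polynomials of degree at most $\deg\varphi+2$. Indeed, by the Markov–Lukács theorem (see [17, Theorem 5]), $\varphi(t)$ is a combination of $1$, $t$, $N-t$ and $t(N-t)$ with sums of squares as coefficients. Both $K$ and $N-K$ are sums of squares, because a literal equals its square.

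**Proposition 7.** *If $d\to\infty$, then w.h.p. $\rho n\,\Delta(P^d_{Las})\ge(1-o(1))\Phi(\min\{d^2,n\})$.*

**Proof.** Fix $\eta\in(0,1/2)$, and put

$$d_*=\min\{d^2,n\},\quad N=\lfloor d_*^{1-\eta}\rfloor,\quad D=d_*^{1-2\eta},\quad T=(1-\eta)\Phi(D),\quad h=\lceil\ln^4N\rceil.$$

With $k=\lceil\sqrt N\rceil$, define

$$p_0(t)=\mathrm{Ch}_k\Big(\frac{N+1-2t}{N-1}\Big)\Big/\mathrm{Ch}_k\Big(\frac{N+1}{N-1}\Big),\qquad p=p_0^{\,2\lceil\ln N\rceil}.$$

Since $\mathrm{Ch}_k(1+t)\ge1+k^2t$ for $t\ge0$, we have $|p_0|\le1/3$ on $[1,N]$. Also $|p_0|\le1$ on $[0,N]$ and $p_0(0)=1$, so $|p_0'|\le8$ on $[0,N]$. Therefore

$$0\le p\le1\ \text{ and }\ 1-p(t)\le32\,t\ln N\ \text{ on }[0,N],\qquad p\le1/N\ \text{ on }[1,N].\tag{8}$$

Let $K=\sum_{h<j\le N}z_j$, and write $p$ for $p(K)$. By (8), the functions $p$, $1-p$ and $32K\ln N-(1-p)$ are sums of squares. For $h<j\le N$, so is

$$z_j\,(1/N-p)=z_j\,\big(1/N-p(1+K-z_j)\big).$$

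Let $\Lambda$ satisfy (5) for $(0,d)$. Let $F$ be a factor that fixes exactly $B$ and the first $h$ items, and put $\Lambda_F(g)=\Lambda(Fg)$. We have $F=F^2$ and $m+h+O(\sqrt N\ln N)\le d$. So $\Lambda_F$ is nonnegative on all the sums of squares above, and also on their products with any $s_i$ or $z_j$.

We claim that $\Lambda_F(G)\ge T\Lambda_F(1)$. Summing over $F$ then gives $\Lambda(G)\ge T$, which proves the proposition.

Let $x^F$ be the 0–1 point with $F(x^F)=1$ that flips no item beyond $h$. If $f(x^F)\ge T$, the claim is immediate from (7). Otherwise Proposition 5(a) gives an index $i$ with $|s_i(x^F)|\ge1/D$. Multiply the identity

$$Fs_i=F\Big(s_i(x^F)+\sum_{j>h}v_{ij}z_j\Big)$$

by $p$ and apply $\Lambda$. We get

$$\frac{\Lambda_F(p)}D\le\Lambda_F(ps_i)+\sum_{j>h}\Lambda_F(pz_j)\le\Lambda_F(s_i)+\frac{\Lambda_F(K)}N+\sum_{j>N}\Lambda_F(z_j)\le\Lambda_F(s_i)+\frac2N\Lambda_F(f).$$

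The last step uses $u_j\ge\frac12\min\{j,N\}$ for $j>h$. In the same way,

$$\Lambda_F(1-p)\le32\ln N\,\Lambda_F(K)\le\frac{64\ln N}h\Lambda_F(f).$$

Combining the two bounds yields

$$\Lambda_F(1)\le D\,\Lambda_F(s_i)+\Big(\frac{2D}N+\frac{64}{\ln^3N}\Big)\Lambda_F(f).$$

Since $T=O(\ln^2N)$ and $DT=o(N)$, and $N\le n$, the right-hand side is at most $\Lambda_F(G)/T$ for large $n$. ∎

## 5. What the relaxations miss

We first construct a linearization that satisfies one infeasible equation exactly while flipping very little. We then embed this equation in the random instance.

### 5.1. A linearization for one equation

Write $(k)_\alpha=k(k-1)\cdots(k-\alpha+1)$. For variables $Z_1,\dots,Z_N$ with sum $K$ and for real $k$, Grigoriev's functional [12] is defined by

$$E_k\Big(\prod_{j\in S}Z_j\Big)=\frac{(k)_{|S|}}{(N)_{|S|}}.$$

For $k\in\{0,\dots,N\}$ it is the average over the slice $K=k$. An identity between polynomials in $k$ of degree at most $N$ holds for all real $k$ once it holds on the slices. In particular,

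$$E_k\big((K-k)g\big)=0\quad\text{if }\deg g<N.\tag{9}$$

Similarly, let $F$ fix $\alpha$ variables to one and $\alpha'$ variables to zero, and let $g$ depend only on the remaining variables. If $\widetilde E$ denotes the functional for those variables, then

$$E_k(Fg)=\frac{(k)_\alpha(N-k)_{\alpha'}}{(N)_{\alpha+\alpha'}}\,\widetilde E_{k-\alpha}(g).\tag{10}$$

**Lemma 8** (Blekherman; Filmus and Mossel [10]). *Let $r\le N/2$. There are polynomials $h_t$, of degrees $\delta_t\le r$, with the following properties.*

*(a) Every polynomial of degree at most $r$ agrees on $\{0,1\}^N$ with a sum $\sum_tp_t(K)h_t$ in which $\deg p_t\le r$.*

*(b) $E_k(h_th_{t'})=0$ for $t\ne t'$, and $E_k(h_t^2)=(k)_{\delta_t}(N-k)_{\delta_t}$.*

Here the $h_t$ form a suitably scaled orthogonal basis of homogeneous harmonic polynomials. Part (a) is Blekherman's theorem [10, Sections 6.1 and 10.1]. Part (b) is [10, Theorem 3.10 and Lemma 3.12] for integer $k$, and it extends to real $k$ as above.

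Mixtures of symmetric functionals were used for worst-case bounds in [16]. The mixture below is designed so that the equation holds exactly and the total mass of the variables stays of order $\varepsilon\ln N$.

**Lemma 9.** *There is an absolute constant $C_0\ge1$ with the following property. Let $N\ge200(d+1)(r+1)^2$ and $0<\varepsilon\le1/(4C_0)$. Let $Z,Z'\in\{0,1\}^N$ have coordinate sums $K,K'$. Then some linearization $\Lambda$ in $(Z,Z')$ satisfies:*

*(a) $\Lambda((K-K'-\varepsilon)g)=0$ whenever $\deg g<N$;*

*(b) $\Lambda(Fq^2)\ge0$ for all factors $F$ of degree at most $d$ and all $q$ of degree at most $r$;*

*(c) $\Lambda(K+K')=O(\varepsilon\ln N)$.*

**Proof.** Put $w_i=C_0\varepsilon/i^2$ for $1\le i\le N/4$, and $w_0=1-\sum_{i\ge1}w_i\ge0$. Define

$$\Lambda=\sum_{0\le i\le N/4}w_i\;E_{i+\varepsilon}\otimes E_i.$$

Parts (a) and (c) follow from (9).

For (b), substitute in $q$ the values fixed by $F$, and apply Lemma 8 to the remaining variables of each of the two groups. By (9) and (10), $(E_k\otimes E_{k'})(Fq^2)$ is a nonnegative combination, with coefficients independent of $k$ and $k'$, of terms

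$$p(k,k')^2\,(k)_\alpha(N-k)_{\alpha'}\,(k')_\beta(N-k')_{\beta'}.$$

Here $p$ has degree at most $r$ in each argument. The exponents $\alpha,\alpha'$ are the numbers of $Z$-variables that $F$ fixes to one and to zero, both increased by the same $\delta_t\le r$. The exponents $\beta,\beta'$ arise from $Z'$ in the same way. So all four are at most $d+r$, and $\alpha'+\beta'\le d+\alpha+\beta$.

Put $\varphi(i)=p(i+\varepsilon,i)$, a polynomial of degree at most $2r$. Put $\psi(i)=(N-i-\varepsilon)_{\alpha'}(N-i)_{\beta'}$, which is positive and nonincreasing on $[0,N/4]$. It suffices to prove that

$$\sum_iw_i\,\varphi(i)^2\,(i+\varepsilon)_\alpha\,(i)_\beta\,\psi(i)\ge0.\tag{11}$$

*The negative terms.* A term can be negative only if $\beta\le i\le\alpha-2$. So we may assume that $\alpha\ge2$ and $\beta\le\alpha$. For such $i$,

$$|(i+\varepsilon)_\alpha|\le\varepsilon\,(i+1)!\,(\alpha-i-1)!\le\varepsilon\,\alpha!.$$

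The negative terms therefore have total absolute value at most

$$\varepsilon\,\alpha!\,(\alpha)_\beta\,\psi(0)\max_{[0,\alpha]}\varphi^2.\tag{12}$$

*One positive term outweighs them.* Let $L=8(r+1)^2$ and $I=[2\alpha,2\alpha+L]$, so that $I\subseteq[1,N/20]$. Let $i$ maximize $|\varphi|$ over the integers of $I$. Markov's inequality gives $\max_I|\varphi|\le2|\varphi(i)|$.

Outside an interval, a polynomial grows no faster than the Chebyshev polynomial of the same degree [25], and $\mathrm{Ch}_k(1+t)\le e^{k\sqrt{2t}}$. Hence

$$\max_{[0,\alpha]}\varphi^2\le4\varphi(i)^2\,\mathrm{Ch}_{2r}(1+4\alpha/L)^2\le4e^{4\sqrt\alpha}\,\varphi(i)^2.$$

The ratio $\psi(i)/\psi(0)$ is a product of at most $d+2\alpha$ quotients, each at least $1-2i/N\ge e^{-4i/N}$. Moreover,

$$i\,(d+2\alpha)\le(2\alpha+L)(d+2\alpha)\le22\,\alpha\,(d+1)(r+1)^2.$$

So $\psi(i)\ge e^{-\alpha/2}\psi(0)$. Finally, $i\ge2\alpha$ gives

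$$(i+\varepsilon)_\alpha\ge\alpha!\binom i\alpha\ge\alpha!\,(i/\alpha)^2\,2^{\alpha-2}.$$

The $i$th term of (11) is thus at least

$$C_0\,\frac{2^{\alpha-2}e^{-\alpha/2}}{4\alpha^2e^{4\sqrt\alpha}}$$

times the quantity (12). Since $2e^{-1/2}>1$, this multiplier is at least 1 for all $\alpha\ge2$ when $C_0$ is large enough. This proves (11). ∎

### 5.2. Embedding the equation in the instance

**Proposition 10.** *For any sequences $d,r\ge0$, put $N=200(d+2)(r+1)^2$ and $D=\min\{n,\ N(\ln n)^{2m+8}\}$. Then w.h.p.*

$$\rho n\,\Delta(P^{d,r})\le(1+o(1))\,\Phi(D).$$

**Proof.** Fix $\eta\in(0,1)$ and take $x^0$ from Proposition 5(b). If $D=n$, then $x^0\in P_I$ has $G(x^0)\le(1+\eta)\Phi(n)+O(1)$, and we are done. So assume $D<n$. Put

$$\varepsilon=1/D,\qquad w=D\big(n^{-2}\mathbf 1-s(x^0)\big),$$

and note that $|w|\le1$.

Let $\ell=4m\ln n$ and $k=\lceil\ell^{m+3}\rceil$. The point $x^0$ can be chosen without looking at $v_j$ for $j>k$. Split the next $2Nk$ items into $2N$ groups of size $k$. All these items are among the first $n_0$, and they have $u_j=O(Nk)$.

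By Lemma 4 and the union bound, w.h.p. we find one subset in each group, giving $S_1,\dots,S_N,S'_1,\dots,S'_N$, such that

$$|v_{S_t}-w|\le n^{-4},\qquad|v_{S_t'}+w|\le n^{-4}\qquad(1\le t\le N).$$

Define $x(Z,Z')$ from $x^0$ by flipping $S_t$ when $Z_t=1$ and $S'_t$ when $Z'_t=1$. Every coordinate of $x(Z,Z')$ is a constant or a literal. By (6),

$$s_i\big(x(Z,Z')\big)=(K-K'-\varepsilon)\,w_i+\xi_i(Z,Z'),$$

where $\xi_i$ is affine, with constant term $n^{-2}$ and $2N$ coefficients of absolute value at most $n^{-4}$. So $\xi_i$ is a nonnegative combination of 1 and literals.

Take $\Lambda$ from Lemma 9 with parameters $(d+1,r)$, and apply it to polynomials in $x$ through the substitution $x=x(Z,Z')$. Expand a product $g_1\cdots g_{k'}q^2$ as in (5), with $k'\le d+1$. The terms containing $K-K'-\varepsilon$ vanish under $\Lambda$ by Lemma 9(a). The other terms have nonnegative value by Lemma 9(b). Thus $\Lambda$ projects to a point of $P^{d,r}$.

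It remains to evaluate this point. We have $\Lambda(s_i)\le2n^{-2}$, and each of the $2N$ subsets has $u_S=O(Nk^2)$. By Lemma 9(c),

$$\Lambda(G)\le f(x^0)+O(Nk^2\,\varepsilon\ln N)+O(1/n)\le(1+\eta)\Phi(D)+o(1).\qquad∎$$

## 6. Characterizing the gap reduction of the hierarchies

The bounds of Sections 4 and 5 match.

**Theorem 11.** *Consider the model (3) with $m,\tau,\kappa$ fixed. Let $d\le n$ satisfy $\ln d/\ln\ln n\to\infty$. Then w.h.p. every relaxation $R$ with $P^{d,1}\subseteq R\subseteq P_{J_d}$ satisfies*

$$\Delta(R)=(1+o(1))\,\frac{3m^2}{\pi^2\rho}\,\frac{\ln^2d}{n}.$$

*This applies to $P_{J_d}$, $P^d_{L\&P}$, $P^d_{DRL^*}$, $P^d_{RLT}$, $N_0^d(P)$, $N^d(P)$ and $N_+^d(P)$. Moreover, w.h.p.*

$$\Delta(P^d_{Las})=(1+o(1))\,\frac{3m^2}{\pi^2\rho}\,\frac{\ln^2\min\{d^2,n\}}{n}.$$

**Proof.** The lower bounds are Propositions 6 and 7. For the upper bounds, apply Proposition 10 to the pairs $(d,1)$ and $(0,d)$. The hypothesis on $d$ gives $\ln D\sim\ln d$ in the first case and $\ln D\sim\ln\min\{d^2,n\}$ in the second. The listed relaxations lie in the required range by Section 2.1. ∎

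Taking $d=n$, for which $P_{J_n}=P_I$, supplies the normalization $\rho n\Delta(P_I)=(1+o(1))\Phi(n)$. The constants then cancel.

**Corollary 12.** *In the model (3), let $R^d$ be any of the seven relaxations listed in Theorem 11. Then, in probability,*

$$\max_{1\le d\le n}\Big|\Gamma(R^d)-\Big(\frac{\ln d}{\ln n}\Big)^2\Big|\to0,\qquad\max_{1\le d\le n}\Big|\Gamma(P^d_{Las})-\min\Big\{1,\Big(\frac{2\ln d}{\ln n}\Big)^2\Big\}\Big|\to0.$$

*If $d\le(\ln n)^{O(1)}$, all these gap reductions are w.h.p. $O\big((\ln\ln n/\ln n)^2\big)$.*

**Proof.** Each gap reduction is nonnegative and nondecreasing in $d$. Apply Theorem 11 at $d=\lceil n^{i/k}\rceil$ for $i=1,\dots,k$, and let $k$ tend to infinity. The last assertion follows from Proposition 10. ∎

Table 1 summarizes the consequences. In particular, w.h.p. the linear hierarchies need rank $n^{1-o(1)}$ to reach the integer optimum, and the Lasserre hierarchy needs rank at least $n^{1/2-o(1)}$. This holds in the uniform model, where branch-and-bound is polynomial [8].

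**Table 1.** Strength of the hierarchies in the model (3), for fixed $\gamma\in(0,1)$.

| Relaxation | Gap reduction at rank $d$, up to $o(1)$ | Least rank with gap reduction $\gamma$ |
|---|---|---|
| One block $P_{J_d}$, L&P, DRL\*, RLT | $(\ln d/\ln n)^2$ | $n^{\sqrt\gamma+o(1)}$ |
| Lovász–Schrijver $N_0$, $N$, $N_+$ | $(\ln d/\ln n)^2$ | $n^{\sqrt\gamma+o(1)}$ |
| Lasserre | $\min\{1,(2\ln d/\ln n)^2\}$ | $n^{\sqrt\gamma/2+o(1)}$ |

## 7. Application to problems with an objective cutoff

So far the objective has played no part in the reformulation step. Now fix $\gamma\in(0,1)$ and let

$$P(\gamma)=P\cap\{x:\ c\cdot x\ge c\cdot x^*-\gamma\,\Delta(P_I)\}.$$

The cutoff is treated as one more constraint, to be multiplied by the factors. The polytope $P(\gamma)$ has no 0–1 point, and a proof of this fact closes a fraction $\gamma$ of the gap. The ranks now drop to polylogarithmic values, and the linking constraints that distinguish DRL\* from L&P change their order of growth. The argument for part (a) below is in the spirit of the decomposition theorem of [14].

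**Theorem 13.** *In the model (3), for fixed $\gamma\in(0,1)$, w.h.p.:*

*(a) the DRL\* and RLT relaxations of $P(\gamma)$ are empty at some rank $d\le\big(\frac{m\sqrt{6\gamma}}\pi+o(1)\big)\ln n$;*

*(b) the least rank at which the L&P relaxation of $P(\gamma)$ is empty is $\Theta(\ln^2n)$.*

**Proof.** The cutoff reads $G(x)\le T$, where $T=(\gamma+o(1))\Phi(n)$.

(a) Let $k$ be the largest size of a set $S$ of items with $u_S\le T$. By Lemma 3(a), $k\le(1+o(1))\sqrt{2T}$. In view of (4), it suffices to show that the RLT relaxation of rank $k+m$ is empty. Suppose that $\Lambda$ is feasible for it, and write $z_S=\prod_{j\in S}z_j$.

If $|S|=k+1$, then

$$0\le\Lambda\big(z_S(T-G)\big)\le(T-u_S)\Lambda(z_S),$$

so $\Lambda(z_S)=0$. Choose a largest $S$ with $|S|\le k$ and $\Lambda(z_S)>0$; the empty set qualifies. Then $\Lambda(z_Sz_j)=0$ for every item $j\notin S$.

Choose a factor $F_B$ fixing $B$ such that $F=F_Bz_S$ has $\Lambda(F)>0$. The point $(\Lambda(Fx_j)/\Lambda(F))_j$ lies in $P(\gamma)$. It is binary on $B\cup S$. For every other item, $0\le\Lambda(Fz_j)\le\Lambda(z_Sz_j)=0$. So it is a 0–1 point of $P(\gamma)$, a contradiction.

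(b) *Upper bound.* Let $J$ consist of $B$ and the items with $u_j\le T$, so that $|J|=(1+o(1))T$. For any other item $j$, the disjunction on $j$ forces $z_j=0$. A point of the rank $|J|$ relaxation is a convex combination of points of $P(\gamma)$ that are binary on $J$. These points also have $z_j=0$ outside $J$, so they are 0–1 points. Hence the relaxation is empty.

*Lower bound.* Let $I$ be the set of the first $N=\lfloor c_1\Phi(n)\rfloor$ items, where $c_1>0$ will be chosen last. We first show that, w.h.p., for every set $J$ with $|J|\le cN$ and every $t$ with $|t|\le m+1$,

$$t=\sum_{j\in I\setminus J}\xi_jv_j\quad\text{for some coefficients }0\le\xi_j\le C/N.\tag{13}$$

Apply Lemma 3(c) to $I$ and delete the pairs that meet $J$. If $c$ is small, $\Omega(N)$ pairs remain in each of the $2m$ directions. Average the pairs of each direction. The convex hull of the $2m$ averages has support function at least $(3\sigma/8)|\cdot|$, so it contains the $\ell_1$-ball of radius $3\sigma/8$. This proves (13), with constants $c$ and $C\ge1$ that do not depend on $c_1$.

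All the points below have $x_B=0$ and $z_j=0$ outside $I$. Apply (13) with $J=\emptyset$ and $t=-y-v_I/N$, and define $\bar x$ by $\bar z_j=1/N+\xi_j$ on $I$. Then $s(\bar x)=0$.

Now let $J$ be any set of at most $c_2N$ variables, where $c_2=\min\{c,\,1/(2C(C+1))\}$. For $j\in J\cap I$, define $x^j$ by setting $z_j=1$, setting $z=0$ on the other items of $J$, and using on $I\setminus J$ the coefficients (13) for $t=-y-v_j$. Put

$$\nu=\sum_{j\in J\cap I}\bar z_j\le\frac1{2C},\qquad x'=\frac1{1-\nu}\Big(\bar x-\sum_{j\in J\cap I}\bar z_jx^j\Big).$$

The point $x'$ has $z_j=0$ on the items of $J$, and $0\le z_j\le2(C+1)/N$ on $I\setminus J$. So $\bar x$ is a convex combination of $x'$ and the $x^j$.

All these points are binary on $J$ and have zero slack. They satisfy $\sum_jz_j\le2(C+1)$, and $u_j\le2N$ on $I$. Hence $G\le4(C+1)N\le T$ at each of them, provided that $c_1=\gamma/(8(C+1))$. Thus $\bar x$ belongs to the L&P relaxation of $P(\gamma)$ at rank $\lfloor c_2N\rfloor$. ∎

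## 8. Conclusion

For random knapsack problems with a fixed number of constraints and continuous coefficients, the gap reduction of each hierarchy considered here follows an explicit law that does not depend on $m$, $\tau$ or $\kappa$. Without a cutoff, one block of the decomposable formulation matches the whole RLT relaxation to leading order, and the Lasserre hierarchy halves the exponent of the rank needed. With a cutoff, DRL\* needs at most the square root of the rank needed by L&P, up to a constant factor.

These results are asymptotic. They do not account for the differences observed in [23] at rank 2 with at most 50 variables, although they show that those differences vanish as $n$ grows with $m$ fixed. It would be interesting to find the lower-order terms, and to decide whether the formula of Theorem 11 holds for DRL\* and RLT for every $d\to\infty$. We have not proved a lower bound matching Theorem 13(a). The case in which $m$ grows with $n$ also remains to be studied.

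## References

1. E. Balas, S. Ceria, G. Cornuéjols, A lift-and-project cutting plane algorithm for mixed 0–1 programs, Math. Program. 58 (1993).
2. S. Bobkov, G. Chistyakov, Bounds on the maximum of the density for sums of independent random variables, J. Math. Sci. 199 (2014).
3. S. Borst, D. Dadush, S. Huiberts, S. Tiwari, On the integrality gap of binary integer programs with Gaussian data, arXiv:2012.08346.
4. S. Borst, D. Dadush, D. Mikulincer, Integrality gaps for random integer programs via discrepancy, arXiv:2203.11863.
5. P. Chu, J. Beasley, A genetic algorithm for the multidimensional knapsack problem, J. Heuristics 4 (1998).
6. W. Cook, S. Dash, On the matrix-cut rank of polyhedra, Math. Oper. Res. 26 (2001).
7. G. Cornuéjols, Y. Dubey, Branch-and-bound versus lift-and-project relaxations in combinatorial optimization, arXiv:2311.00185.
8. S. Dey, Y. Dubey, M. Molinaro, Branch-and-bound solves random binary IPs in polytime, arXiv:2007.15192.
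9. M. Dyer, A. Frieze, Probabilistic analysis of the multidimensional knapsack problem, Math. Oper. Res. 14 (1989).
10. Y. Filmus, E. Mossel, Harmonicity and invariance on slices of the Boolean cube, arXiv:1507.02713.
11. A. Goldberg, A. Marchetti-Spaccamela, On finding the exact solution of a zero-one knapsack problem, STOC 1984.
12. D. Grigoriev, Complexity of Positivstellensatz proofs for the knapsack, Comput. Complexity 10 (2001).
13. G. H. Hardy, S. Ramanujan, Asymptotic formulae in combinatory analysis, Proc. London Math. Soc. 17 (1918).
14. A. Karlin, C. Mathieu, C. T. Nguyen, Integrality gaps of linear and semi-definite programming relaxations for knapsack, arXiv:1007.1283.
15. A. Kurpisz, Sum-of-squares bounds via Boolean function analysis, ICALP 2019.
16. A. Kurpisz, S. Leppänen, M. Mastrolilli, Sum-of-squares hierarchy lower bounds for symmetric formulations, IPCO 2016.
17. A. Kurpisz, A. Potechin, E. Wirth, SoS certification for symmetric quadratic functions and its connection to constrained Boolean hypercube optimization, arXiv:2107.04100.
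18. A. Kurpisz, L. Slot, M. Zaytsev, On the distribution of unweighted minimum knapsack instances with large SOS rank, arXiv:2605.00594.
19. J. B. Lasserre, An explicit exact SDP relaxation for nonlinear 0–1 programs, IPCO 2001.
20. M. Laurent, A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0–1 programming, Math. Oper. Res. 28 (2003).
21. L. Lovász, A. Schrijver, Cones of matrices and set-functions and 0–1 optimization, SIAM J. Optim. 1 (1991).
22. G. Lueker, On the average difference between the solutions to linear and integer knapsack problems, in: Applied Probability–Computer Science: The Interface, Birkhäuser, 1982.
23. M. Minoux, H. Ouzia, DRL\*: A hierarchy of strong block-decomposable linear relaxations for 0–1 MIPs, Discrete Appl. Math. 158 (2010).
24. D. Pollard, Asymptotics for least absolute deviation regression estimators, Econometric Theory 7 (1991).
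25. T. Rivlin, Chebyshev Polynomials, 2nd ed., Wiley, 1990.
26. H. Sherali, W. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Math. 3 (1990).
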